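# The Implicit Bias of Asymmetrically-Relaxed Distribution Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetrically-relaxed alignment adapts a classifier to a new domain by requiring only that the density of target encodings be at most $1+\beta$ times that of source encodings. The encoders meeting this requirement can range from nearly perfect to nearly always wrong. We ask which one training selects. For gradient flow of an unrestricted target encoder against an optimal critic, we show that every relaxed $f$-divergence leads to the same latent distribution, given by an obstacle problem. We then prove that the obstacle problem also controls the trajectories of individual examples. This yields a target error bound for the *learned* encoder that allows disjoint input domains and has a sharp threshold in $\beta$. Below the threshold, for divergences such as KL, training on two classes is asymptotically optimal among all aligned encoders. With many classes, one overfull class can make almost every prediction wrong.

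## 1 Introduction

Classifiers are often deployed on data that differ from their training data. In unsupervised domain adaptation, we hold labeled examples from a *source* domain and unlabeled examples from a *target* domain, and we want low target error. Domain-adversarial methods train an encoder until a critic cannot tell the two domains apart (Ganin et al., 2016; Tzeng et al., 2017).

When class proportions differ across domains, exact matching forces mistakes. Wu, Winston, Kaushik and Lipton (2019) therefore proposed to require only that the latent density ratio be at most $1+\beta$, and constructed $f$-divergences that vanish exactly when this holds.

The relaxation raises a question that exact matching does not. An ordinary divergence prescribes the final latent distribution, whereas a relaxed one vanishes on an infinite-dimensional convex set. *Where in this set does training stop, and which examples change class on the way?*

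Existing guarantees do not answer this. Those of Wu et al., and later ones based on expansion (Cai et al., 2021), cover all sufficiently regular solutions of the objective, under connectivity assumptions that rule out bad solutions. Wu et al. leave open how to ensure that a good alignment is learned when bad ones exist, and how to treat disjoint domains.

In this paper, we answer the question for population gradient flow with a frozen source encoder. Relaxed training behaves like a sandpile: each location keeps target mass up to its capacity and passes the excess on. Our contributions are as follows.

- We identify the learned latent distribution and show that it does not depend on $f$ (Theorem 4.1).
- We bound the distance that examples travel through any region, over all time, by the solution of an obstacle problem (Theorem 4.2).
- We prove that training learns a correct alignment when $\beta$ leaves room for each class and the initial encodings lie in the right basins of the source density (Theorem 5.2). The initial target error may be $100\%$.
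- We find the exact limiting error for two classes when $\beta$ is too small, and show that many classes behave very differently (Section 6).

## 2 Preliminaries

**Unsupervised domain adaptation.** There are $k\ge2$ classes and the latent space is $\mathbb R^d$. As in Tzeng et al. (2017), the source encoder and a classifier $h$ are trained first and then frozen. Their source error is $\mathcal E_S$. Source encodings have density $q=\sum_yw_yq_y$, with class proportions $w_y$ and $w=\min_yw_y>0$.

A target input $X$ has label $Y$, and $\pi_y=\Pr[Y=y]$. A target encoder $\phi$ has error $\mathcal E_T(\phi)=\Pr[h(\phi(X))\ne Y]$. Fix $\beta>0$ and write $c=1+\beta$. We call $\phi$ *aligned* if $\phi(X)$ has density at most $cq$.

The norm $\|\cdot\|$ and inner product are those of $L^2(q)$, and $\|\cdot\|_1$ is the norm of $L^1(q)$. Let $H=\{g:\|g\|+\|\nabla g\|<\infty\}$. We assume that $q$ is smooth and positive, and that for some $\lambda>0$,
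$$\lambda\operatorname{Var}_q(g)\le\|\nabla g\|^2\qquad(g\in H).\tag{1}$$
We also assume that the initial encoding $\phi_0(X)$ has density $\rho_0q$ with $\rho_0\le K$, where $K>c$. Both $K$ and $1/\lambda$ may be exponentially large, since only their logarithms enter our bounds on the final error. Put $\Lambda=\lambda\beta/c$.

Define $\mathcal Lg=q^{-1}\nabla\cdot(q\nabla g)$, understood weakly through $\langle\mathcal Lg,\xi\rangle=-\langle\nabla g,\nabla\xi\rangle$ for $\xi\in H$. It generates the Langevin diffusion $d\tilde Z_t=\nabla\log q(\tilde Z_t)\,dt+\sqrt2\,dB_t$.

**Relaxed divergences.** Let $f\in C^2(0,\infty)$ with $f''>0$. The distance of Wu et al. is $\int p\,\bar f_\beta(q/p)$, where $\bar f_\beta(1)=0$ and $\bar f_\beta'(r)=f'(\min\{r,1/c\})$. At density ratio $\rho=p/q$, the optimal critic lies below its cap $f'(1/c)$ by
$$P(\rho)=\big(f'(1/c)-f'(1/\rho)\big)_+ .$$
We call $P$ the *pressure*. It vanishes on $[0,c]$. Choose constants with $0<a\le P'\le A$ on $(c,K]$, and put $\Gamma=A/a$.

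| Loss | $P'(\rho)$ for $\rho>c$ | Valid $\Gamma$ |
|---|---|---|
| Kullback–Leibler (KL) | $1$ | $1$ |
| Jensen–Shannon (JS) | $1/(1+\rho)$ | $K$ |
| JS with the non-saturating encoder loss | $\rho/(1+\rho)$ | $2$ |

**Domain-adversarial learning.** Let $Z_t=\phi_t(X)$ have density $\rho_tq$, and put $P_t=P(\rho_t)$. The first variation of the distance in $p$ has gradient $\nabla P(\rho)/\rho$. Gradient descent on an unrestricted encoder is therefore
$$\dot Z_t=-\frac{\nabla P_t}{\rho_t}(Z_t).\tag{2}$$

**Definition 2.1.** A *run* is a measurable family $(\phi_t)_{t\ge0}$ such that $\rho_t\le K$, the map $t\mapsto P_t$ is square integrable in $H$ on bounded intervals, and almost surely $t\mapsto Z_t$ is locally absolutely continuous and satisfies (2) for almost every $t$.

**Proposition 2.2.** *If $X$ takes values in a standard Borel space and its conditional law given $\phi_0(X)$ has no atoms, then a run exists for every $f$.*

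The hypothesis is typical of encoders that reduce dimension, and we use it only for existence. All our results hold for every run. Proofs are in the appendix.

## 3 A Motivating Scenario

Define the *overflow*
$$\omega_\beta=\sum_y\big(\pi_y-(1+\beta)w_y\big)_+ .$$
The counting argument that Wu et al. give for exact matching extends as follows.

**Proposition 3.1.** *Every aligned encoder has $\mathcal E_T(\phi)\ge\omega_\beta-(1+\beta)\mathcal E_S$.*

Zero overflow does not guarantee success. Take two equally likely source classes $\mathcal N(\pm(R/2,0),I_2)$, with $R$ large, and let $h(z)=\operatorname{sign}(z_1+z_2)$. Then $\mathcal E_S\le e^{-R^2/16}$. Let $90\%$ of the target be positive, with initial encodings uniform on the unit disc around $(R/2,-R)$. Let the negatives be uniform on the unit disc around $(-R/2,R)$. Initially every target example is misclassified.

Here $\omega_\beta=(0.4-\beta/2)_+$. For $\beta\ge0.8$, mapping each disc onto its own source class gives an aligned encoder with error $\mathcal E_S$. Mapping each disc onto the opposite class also gives an aligned encoder, with error $1-\mathcal E_S$. The objective cannot distinguish the two, so we must study the training process.

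## 4 The Learned Alignment

### 4.1 The latent distribution

By (2), the density ratio satisfies
$$\partial_t\rho_t=\mathcal LP(\rho_t).\tag{3}$$
Since $P$ is flat below $c$, this is a weighted one-phase Stefan problem, the equation of melting ice. Following the sandpile literature, we call the accumulated pressure $U_t=\int_0^tP_s\,ds$ the *odometer*.

**Theorem 4.1.** *For every $f$ and every run, $U_t$ increases to the pointwise least element $u$ of*
$$\{v\in H:\ v\ge0,\ \ \rho_0+\mathcal Lv\le1+\beta\}.\tag{4}$$
*The encoders converge almost surely to an aligned encoder $\phi_\infty$. Its density ratio is $\rho_\infty=\rho_0+\mathcal Lu$, which equals $c$ wherever $u>0$. Moreover,*
$$\|(\rho_t-c)_+\|_1\le\frac{\|u\|_1}{at}.$$
*Among aligned density ratios, $\rho_\infty$ is the closest to $\rho_0$ in the norm $\|\sigma\|_*=\sup\{\langle\sigma,g\rangle:\|\nabla g\|\le1\}$.*

The obstacle problem (4) does not mention $f$. The choice of divergence changes the trajectories and the running time, but it changes neither the final distribution nor the accumulated pressure.

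### 4.2 The trajectories

The final distribution does not determine the target error, because two classes could exchange equal masses. The vector $-q\nabla u$ records only the *net* flow of examples. Our next result shows that $u$ also controls the *gross* flow, up to a logarithm. Write $N^\Delta$ for the open $\Delta$-neighborhood of a set $N$, and let $U_\infty=u$.

**Theorem 4.2.** *For every run, every Borel set $N$, all $\Delta,\ell>0$ and all $t\le\infty$,*
$$\mathbb E\int_0^t\mathbf 1_N(Z_s)|\dot Z_s|\,ds\le\frac\Delta2\Pr[Z_0\in N^\Delta]+\frac{2\ell}\Delta\int_{N^\Delta}U_t\,dq+2e^{-\ell/4}\sqrt{\frac{\Gamma K}\Lambda}.$$

An example that changes class must cross the region between the classes. It therefore suffices to show that the solution of (4) has little mass there.

## 5 Bounding the Target Domain Error

### 5.1 A general bound

**Assumption 5.1.** The following hold for some $\Delta>0$ and $\delta\in(0,1)$, with $t_*=\frac12\log(K/\delta)$.

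1. (*Connected source classes.*) For all $y$ and $g\in H$, $\operatorname{Var}_{q_y}(g)\le\int|\nabla g|^2dq_y$.
2. (*Separated source classes.*) There are Borel sets $C_y$ at pairwise distance at least $3\Delta$ with $q_y(C_y)\ge1-\delta$.
3. (*Initialization in the right basin.*) The Langevin diffusion started at $\tilde Z_0=Z_0$ satisfies $\Pr[\tilde Z_t\notin C_Y]\le\delta$ for each $t\in[0,t_*]$.

The constant $1$ in the first condition fixes the unit of length. The third condition is the only link between target labels and the source, and some such link is unavoidable. It concerns a short time interval and involves neither $h$, $f$, $\beta$ nor the learned encoder. We assume no overlap in input space and no Lipschitz bound.

From now on, set
$$\ell=2\log\Big(2+\frac{16\,\Gamma K}{\Lambda\Delta^2\delta^2}\Big).$$

**Theorem 5.2.** *Suppose that $\pi_y+\alpha\le(1+\beta)w_y$ for all $y$, where $\alpha\in(0,1]$, and that Assumption 5.1 holds with $\delta\le w\alpha^2/32$. Put $b=t_*+3/(\alpha w^{3/2})$. For every $f$, every run and every $t\in(0,\infty]$,*
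$$\mathcal E_T(\phi_t)\le(1+\beta)\mathcal E_S+\Big(3+\beta+\frac{2\ell b}{\Delta^2}\Big)\delta+\frac b{at}.$$

The bound is linear in $\delta$ up to logarithms and has no explicit dependence on dimension. It improves with $t$, so no early stopping is needed. A valid $\alpha$ exists exactly when
$$\beta>\beta_*:=\max_y\pi_y/w_y-1 .$$
For $\beta<\beta_*$ the overflow is positive, so Proposition 3.1 shows that this threshold is sharp.

The last term reflects the choice of loss. It is at most $2b/t$ for KL and non-saturating JS, whereas for saturating JS it carries a factor $1+K$.

### 5.2 Example of Gaussian classes

**Corollary 5.3.** *Let $q_y=\mathcal N(\mu_y,I_d)$, with pairwise distances between the means in $[R,\bar R]$ and $R\ge2\log(1/w)$. Suppose that $Z_0$ lies in the Voronoi cell of $\mu_Y$, at distance at least $r\in[3,R/2]$ from its boundary. If $\pi_y+\alpha\le(1+\beta)w_y$ for all $y$, with $\alpha\in(0,1]$, then every run satisfies*
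$$\mathcal E_T(\phi_\infty)\le(1+\beta)\mathcal E_S+Q\,e^{-(r-2)^2/2},$$
*where $Q$ is a universal polynomial in $\bar R$, $\log(\Gamma K)$, $1/w$, $1/\alpha$ and $\beta$.*

In Section 3 we have $r=R/2-1$ and $\log K=O(R^2)$. For any $\beta>0.8$ and any of the three losses in the table, training takes the target error from $1$ to $e^{-\Omega(R^2)}$.

## 6 Training Below the Threshold

The target proportions are unknown in practice, so $\beta$ may be chosen too small. Some examples must then cross between classes, which can take exponentially long. With two classes, training nevertheless makes asymptotically no unnecessary mistakes.

**Theorem 6.1.** *Let $k=2$. Fix $\beta>0$, the class proportions, $\Delta$, and an $f$ with $a\le P'\le A$ on all of $(c,\infty)$. Consider a sequence of problems satisfying Assumption 5.1 in which $\mathcal E_S$, $\delta$ and $\delta\ell t_*$ tend to zero. For any choice of runs,*
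$$\mathcal E_T(\phi_\infty)\longrightarrow\omega_\beta .$$

By Proposition 3.1, this is the best error available to an aligned encoder, even one chosen using the target labels. The theorem covers KL and non-saturating JS. If $K$ stays bounded it covers every $f$, since values of $P$ above $K$ are irrelevant. In Section 3, the error learned with KL or non-saturating JS tends to $(0.4-\beta/2)_+$ for every $\beta>0$.

This optimality fails for many classes. Overflow from one class can displace its neighbor, which then displaces the next.

**Proposition 6.2.** *Let $d=1$, $\beta=1$ and $k=2n$ with $n\ge3$. Take equally likely source classes $\mathcal N(yR,1)$ for $1\le y\le k$, and let $h$ choose the nearest mean. Let $\pi_1=2/n$ and $\pi_2=\dots=\pi_{n-1}=1/n$, with class $y$ initially uniform on $[yR-1,yR+1]$. As $R\to\infty$, some aligned encoder has error $1/n+o(1)$. However, for every $f$ and every run,*
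$$\mathcal E_T(\phi_\infty)\ge1-1/n-o(1).$$

## 7 Related work

Ben-David et al. (2010) give the standard bound used to motivate alignment. Wu et al. (2019) and Zhao et al. (2019) show that exact alignment fails under label shift. Later remedies reweight classes (Tachet des Combes et al., 2020), align supports (Tong et al., 2022), propagate labels under expansion (Cai et al., 2021), or add a transport cost (Kirchmeyer et al., 2022). Their guarantees concern solutions of an objective. Gradient flows of ordinary $f$-divergences have been used to analyze adversarial training (Huang and Zhang, 2023) and to perform adaptation (Liu et al., 2024). To our knowledge, neither the limit nor the target error of the relaxed flow has been determined before.

Once (3) is recognized, the mechanism behind Theorem 4.1 is classical. Integrating a Stefan problem in time goes back to Duvaut (1973). The limit is a weighted partial balayage (Gustafsson and Sakai, 1994), and its independence of $f$ is analogous to the abelian property of the divisible sandpile (Levine and Peres, 2009). Brändle et al. (2012) identify such a limit for a nonlocal Stefan problem. Those results describe unlabeled mass, whereas Theorems 4.2, 5.2 and 6.1 follow individual examples and their labels.

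Our proofs use the chain rule of Alt and Luckhaus (1983) and truncations in the spirit of Boccardo and Gallouët (1989). Working with classwise Poincaré inequalities is familiar from multimodal sampling (Koehler et al., 2024).

## 8 Conclusions

Relaxed training selects a latent distribution that is independent of the divergence. Under a basin condition it recovers the labels above a sharp threshold in $\beta$. Below the threshold it can be optimal for two classes and almost entirely wrong for many.

Our analysis assumes population gradients, an optimal critic, an unrestricted target encoder and a frozen source encoder. It does not cover finite networks, or the Wasserstein and sorting variants of Wu et al.

## A Proofs

We use repeatedly that a Sobolev function has zero gradient almost everywhere on each level set. Differentiating a test function along (2) gives the weak form of (3):
$$\langle\rho_t-\rho_s,\xi\rangle=-\int_s^t\langle\nabla P_r,\nabla\xi\rangle\,dr.\tag{5}$$
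This extends from $C_c^\infty$ to all $\xi\in H$ by density. In particular, $\rho_t$ is weakly continuous in $L^2(q)$, and $\mathcal LU_t=\rho_t-\rho_0$.

**Lemma A.1.** *Let $\theta$ be nondecreasing and Lipschitz, and put $\Theta(r)=\int_0^r\theta\circ P$. For every bounded Lipschitz $\xi\ge0$ and all $s<t$,*
$$\langle\xi,\Theta(\rho_t)\rangle+\int_s^t\big\langle\nabla P_r,\nabla(\xi\theta(P_r))\big\rangle\,dr\le\langle\xi,\Theta(\rho_s)\rangle.$$

*Proof.* Redefine $\rho_r=\rho_s$ for $r<s$. Convexity gives $\Theta(\rho_r)-\Theta(\rho_{r-\epsilon})\le\theta(P_r)(\rho_r-\rho_{r-\epsilon})$. Multiply by $\xi/\epsilon$, integrate, and apply (5):
$$\frac1\epsilon\int_{t-\epsilon}^t\langle\xi,\Theta(\rho_r)\rangle\,dr-\langle\xi,\Theta(\rho_s)\rangle\le-\int_s^t\Big\langle\frac1\epsilon\int_{\max(s,r-\epsilon)}^r\nabla P_{r'}\,dr',\ \nabla(\xi\theta(P_r))\Big\rangle dr.$$
Let $\epsilon\to0$. The averages on the right converge in $L^2(dr\,dq)$. On the left, use weak continuity of $\rho_r$ and weak lower semicontinuity of convex integrals. ∎

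### Proof of Proposition 2.2

Extend $P$ from $[0,K]$ to a nondecreasing $A$-Lipschitz function on $\mathbb R$. Let $P^\epsilon(r)=P(r)+\epsilon r$, with primitive $\Psi^\epsilon$. Consider the functional $\rho-1\mapsto\int\Psi^\epsilon(\rho)\,dq$ on the Hilbert dual of $H/\mathbb R$, with value $+\infty$ outside $L^2(q)$. It is convex and lower semicontinuous.

Such a functional has a gradient flow with square integrable velocity from any point where it is finite (Brezis, 1973, Theorem 3.6). Its subgradient is $-\mathcal LP^\epsilon(\rho)$, so the flow $\rho^\epsilon$ satisfies (5) with $P^\epsilon$.

The proof of Lemma A.1 applies to this flow. With $\xi=1$, the choices $\theta(p)=\min(p,0)$ and $\theta(p)=(p-P^\epsilon(K))_+$ give $0\le\rho^\epsilon\le K$. The choice $\theta(p)=p$ bounds $\int\|\nabla P^\epsilon(\rho^\epsilon_t)\|^2dt$ uniformly for $\epsilon\le1$. Also,
$$\frac12\frac d{dt}\|\rho^\epsilon-\rho^{\epsilon'}\|_*^2\le-\frac1A\|P(\rho^\epsilon)-P(\rho^{\epsilon'})\|^2+(\epsilon+\epsilon')K^2 .$$
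Thus $\rho^\epsilon_t$ converges weakly to some $\rho_t$ for each $t$, and $P(\rho^\epsilon)$ converges strongly in $L^2(dt\,dq)$ on bounded intervals. The latter limit is $P(\rho)$, because maximal monotone graphs are closed under weak–strong convergence. Hence $\rho$ satisfies (5).

A weakly continuous solution of the continuity equation with finite kinetic energy gives the marginals of a law on integral curves (Ambrosio et al., 2008, Theorem 8.2.1). Here the kinetic energy at time $t$ is at most $\|\nabla P_t\|^2/c$. Apply this on successive unit intervals and concatenate.

Finally, the absence of atoms provides a function of $X$ that is uniform on $[0,1]$ and independent of $Z_0$. Use it to draw a curve conditionally on starting at $Z_0$, and let $\phi_t(X)$ be its position at time $t$. ∎

### Proof of Proposition 3.1

Let $\mathcal Y=\{y:\pi_y>cw_y\}$. An aligned encoder predicts a label in $\mathcal Y$ with probability at most $c(\sum_{y\in\mathcal Y}w_y+\mathcal E_S)$. Subtract this from $\Pr[Y\in\mathcal Y]$. ∎

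### Proof of Theorem 4.1

**Filled capacity stays filled.** Apply Lemma A.1 with $\theta(p)=\min(p/\epsilon,1)$, drop the nonnegative term containing $\theta'$, and let $\epsilon\to0$. By (5),
$$\langle\xi,(\rho_t-c)_+-(\rho_s-c)_+\rangle\le\langle\xi,\rho_t-\rho_s\rangle .$$
Thus $\min(\rho_t,c)$ is nondecreasing in $t$. Call its limit $\rho_\infty$, and let $\Sigma=\{\rho_\infty=c\}$. Every $P_t$ vanishes outside $\Sigma$, and $q(\Sigma)\le1/c$.

If $g\in H$ vanishes outside $\Sigma$, then $(\int g\,dq)^2\le\|g\|^2/c$. So (1) gives
$$\Lambda\|g\|^2\le\|\nabla g\|^2.\tag{6}$$

**The densities converge.** We have $\|\nabla U_t\|^2=\langle\rho_0-\rho_t,U_t\rangle\le\|\rho_0\|\|U_t\|$. By (6), $U_t$ is bounded in $H$. It therefore increases to some $u\in H$ that vanishes outside $\Sigma$, and it converges to $u$ weakly in $H$.

The excess $\|(\rho_t-c)_+\|_1$ is nonincreasing and is at most $\|P_t\|_1/a$. Integrating in time bounds it by $\|u\|_1/(at)$. Hence $\rho_t\to\rho_\infty$ in $L^1(q)$, and in $L^2(q)$ by boundedness. It follows that $\mathcal Lu=\rho_\infty-\rho_0$, so $u$ belongs to (4).

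**The limit is minimal.** Let $v$ belong to (4). Then $\xi=(u-v)_+$ vanishes outside $\Sigma$, and
$$\|\nabla\xi\|^2=\langle\rho_0-c,\xi\rangle-\langle\nabla v,\nabla\xi\rangle\le0.$$
By (6), $u\le v$. For any aligned density ratio $\sigma$, we have $\langle\rho_0-\sigma,u\rangle\ge\langle\rho_0-c,u\rangle=\|\nabla u\|^2$. Therefore $\|\rho_0-\sigma\|_*\ge\|\nabla u\|=\|\rho_0-\rho_\infty\|_*$.

**The encoders converge.** Put
$$\Psi(r)=\int_0^rP,\qquad J(t)=\int\Psi(\rho_t)\,dq,\qquad I(t)=\int_t^\infty\|\nabla P_s\|^2ds.$$
We have $\Psi\le P^2/(2a)$ on $[0,K]$ and $J(0)\le AK$. Lemma A.1 with $\xi=1$ and $\theta(p)=p$ gives
$$J(t)+\int_s^t\|\nabla P_r\|^2dr\le J(s).\tag{7}$$
With $\gamma=a\Lambda$, (6) and (7) imply $I\le J\le-I'/(2\gamma)$ almost everywhere. Hence $I(t)\le AKe^{-2\gamma t}$, and integration by parts yields
$$\int_0^\infty e^{\gamma t}\|\nabla P_t\|^2dt\le2AK.\tag{8}$$
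Thus $\mathbb E\int_0^\infty|\dot Z_t|\,dt\le\int_0^\infty\|\nabla P_t\|\,dt<\infty$. So $Z_t$ converges almost surely, and its limit has density $\rho_\infty q$. ∎

### Proof of Theorem 4.2

By monotone convergence we may take $t<\infty$. The left side equals $\int_0^t\int_N|\nabla P_s|\,dq\,ds$. We split it at pressure $\epsilon=AKe^{-\ell}$.

**Low pressure.** Let $\chi(s)=\|\mathbf 1_{P_s\le\epsilon}\nabla P_s\|$. Lemma A.1 with $\xi=1$ and $\theta(p)=\min(p,\epsilon)$ gives $\int_0^\infty\chi^2\le\epsilon$. By Hölder's inequality and (8),
$$\int_0^\infty\chi\le\Big(\int\chi^2\Big)^{1/4}\Big(\int e^{\gamma s}\chi^2\Big)^{1/4}\Big(\int e^{-\gamma s/2}\Big)^{1/2}\le2e^{-\ell/4}\sqrt{\Gamma K/\Lambda}.$$

**High pressure.** Let $\zeta=(1-\operatorname{dist}(\cdot,N)/\Delta)_+$, and write
$$p_0=\Pr[Z_0\in N^\Delta],\qquad m=\int_{N^\Delta}U_t\,dq,\qquad D=\int_0^t\!\!\int_{P_s>\epsilon}\zeta^2\frac{|\nabla P_s|^2}{P_s}\,dq\,ds<\infty.$$
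By Cauchy–Schwarz, the high-pressure contribution is at most $x=\sqrt{Dm}$.

Apply Lemma A.1 with $\xi=\zeta^2$ and $\theta(p)=\log\max(p/\epsilon,1)$. Since $P_s\le AK$, we have $\theta(P_s)\le\ell$ and $0\le\Theta(\rho_s)\le\ell\rho_s$. Therefore
$$D\le\ell p_0+2\ell\int_0^t\!\!\int_{P_s>\epsilon}\zeta|\nabla\zeta||\nabla P_s|\,dq\,ds\le\ell p_0+\frac{2\ell}\Delta x.$$
Multiplying by $m$ gives $x^2\le(2\ell m/\Delta)(x+\Delta p_0/2)$. Since $x^2\ge(x-\Delta p_0/2)(x+\Delta p_0/2)$, we conclude that $x\le\Delta p_0/2+2\ell m/\Delta$. ∎

### Consequences of Assumption 5.1

Write $\bar g_y=\int g\,dq_y$ and $M=\mathbb R^d\setminus\bigcup_yC_y$, so that $q(M)\le\delta$. The first condition gives
$$\sum_yw_y\operatorname{Var}_{q_y}(g)\le\|\nabla g\|^2,\qquad\|g\|^2\le\|g\|_1^2/w+\|\nabla g\|^2.\tag{9}$$

Let $S_t=e^{t\mathcal L}$ be the symmetric Markov semigroup of the diffusion. The second inequality in (9) and Grönwall's lemma give $\|S_tg\|^2\le\|g\|_1^2/w+e^{-2t}\|g\|^2$. Put $\tau=\frac12\log K$ and $\tau'=\frac12\log(1/\delta)$, so that $t_*=\tau+\tau'$. Since $\|\rho_0\|^2\le K$,
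$$\|S_t\rho_0\|\le\sqrt{2/w}\quad(t\ge\tau),\qquad\|S_{\tau'}\mathbf 1_M\|\le\delta\sqrt{2/w}.\tag{10}$$
We write $W_t=\int_0^tS_s\rho_0\,ds$, which satisfies $\mathcal LW_t=S_t\rho_0-\rho_0$.

Suppose that a random variable $Z$, defined jointly with $Y$, has density $gq$. Split $w_y\bar g_y$ over $C_y$ and its complement, and apply Cauchy–Schwarz on the complement. This gives
$$w_y\bar g_y\le\pi_y+\Pr[Z\notin C_Y]+\|g\|\sqrt\delta.\tag{11}$$

Next, let $N$ be the set of points at distance at least $\Delta$ from every $C_y$. Then $N^\Delta\subset M$, and any path between two different sets $C_y$ has length at least $\Delta$ inside $N$. Theorem 4.2, Markov's inequality and $\Pr[Z_0\notin C_Y]\le\delta$ give, with our choice of $\ell$,
$$\Pr\Big[Z_t\in\bigcup_{j\ne Y}C_j\Big]\le2\delta+\frac{2\ell}{\Delta^2}\int_MU_t\,dq\qquad(t\le\infty).\tag{12}$$
Finally, let $G=\bigcup_y\{z\in C_y:h(z)=y\}$. Then $q(\mathbb R^d\setminus G)\le\mathcal E_S+\delta$, and
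$$\mathcal E_T(\phi_t)\le\Pr[Z_t\notin G]+\Pr\Big[Z_t\in\bigcup_{j\ne Y}C_j\Big].\tag{13}$$

### Proof of Theorem 5.2

Let $g=S_\tau\rho_0$. By (10), (11) and the bound on $\delta$,
$$w_y\bar g_y\le\pi_y+\delta+\sqrt{2\delta/w}\le cw_y-\alpha/2 .$$
Put $v=(u-W_\tau)_+$. We have $\mathcal L(u-W_\tau)=\rho_\infty-g$, and $\rho_\infty=c$ wherever $v>0$. Using (9),
$$\begin{aligned}\|\nabla v\|^2=\langle g-c,v\rangle&=\sum_yw_y(\bar g_y-c)\bar v_y+\sum_yw_y\int g\,(v-\bar v_y)\,dq_y\\&\le-\frac\alpha2\sum_y\bar v_y+\|g\|\|\nabla v\|.\end{aligned}$$
Hence $\|\nabla v\|\le\|g\|$ and $\sum_y\bar v_y\le\|g\|^2/(2\alpha)$. Since $w\le1/2$ and $\alpha\le1$, (9) and (10) give
$$\|v\|\le\sum_y\bar v_y+\|\nabla v\|\le\frac2{\alpha w}.$$

From $\mathcal Lu=\rho_\infty-\rho_0$ and $u\le v+W_\tau$ we obtain
$$u=S_{\tau'}u+\int_0^{\tau'}S_s(\rho_0-\rho_\infty)\,ds\le S_{\tau'}v+W_{t_*}.$$
Thus $\|u\|_1\le b$. By the symmetry of $S_{\tau'}$, (10) and the basin condition,
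$$\int_Mu\,dq\le\|v\|\,\|S_{\tau'}\mathbf 1_M\|+t_*\delta\le b\delta .$$
Theorem 4.1 gives $\Pr[Z_t\notin G]\le c(\mathcal E_S+\delta)+b/(at)$. Substituting these bounds into (12) and (13), with $U_t\le u$, completes the proof. ∎

### Proof of Corollary 5.3

Let $d_{yj}$ be the signed distance to the bisector of $\mu_y$ and $\mu_j$, positive at $\mu_y$. Take $C_y=\{z:d_{yj}(z)\ge1\text{ for all }j\ne y\}$ and $\Delta=2/3$. With $x=r-2$, set
$$\delta=k\big(1+x^2(\log K+x^2)\big)e^{1-x^2/2}.$$
If $\delta>w\alpha^2/32$, the claim is trivial for a suitable $Q$, so assume otherwise. The first two conditions of Assumption 5.1 follow from the Gaussian Poincaré inequality and the Gaussian tail bound.

For the third, condition on $Y=y$. On $C_y$ we have $q_j/q_y\le e^{-|\mu_j-\mu_y|}$. Hence $\nabla\log q(z)$ differs from $\mu_y-z$ by at most $Re^{-R}/w\le1$. Until the diffusion leaves $C_y$, variation of constants gives
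$$d_{yj}(\tilde Z_t)\ge e^{-t}r+(1-e^{-t})(R/2-1)+O_t\ge r-1+O_t .$$
Here $e^tO_t$ is a continuous martingale started at zero, with quadratic variation at most $e^{2t}$.

Leaving $C_y$ requires $O_t\le-x$ for some $j$. For a fixed $j$ and a time interval of length $x^{-2}$, the exponential martingale inequality bounds this probability by $\exp(-\frac12x^2e^{-2/x^2})\le e^{1-x^2/2}$. Since $t_*\le\log K+x^2$, a union bound proves the third condition.

It remains to bound $\ell$. Let $\nu=\min_{y,j}\int\min(q_y,q_j)$, so that $\log(1/\nu)=O(\bar R^2)$. For $g\in H$,
$$\nu(\bar g_y-\bar g_j)^2\le2\operatorname{Var}_{q_y}(g)+2\operatorname{Var}_{q_j}(g).$$
The law of total variance now gives (1) with $\lambda=\nu/3$. Summing the hypothesis on $\pi_y$ gives $\beta\ge\alpha$. Thus $\ell$ and $b$ are polynomially bounded in the stated quantities, and Theorem 5.2 applies. ∎

### Proof of Theorem 6.1

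Proposition 3.1 gives the lower bound. If $\beta>\beta_*$, Theorem 5.2 gives the upper bound. Otherwise, name the classes $0$ and $1$ so that $\pi_1\ge cw_1$. Then $\pi_0<cw_0$ and $\omega_\beta=\pi_1-cw_1$. Constants $C$ below are uniform along the sequence. Note that $t_*\to\infty$.

**Step 1: each class settles before labels change.** Let $V_t=U_t-W_{At}$. Since $P_t\le A\rho_t$, we have $\partial_tV\le A\mathcal LV$. Testing with $V_+$ shows that $\|V_+\|$ is nonincreasing, so $U_t\le W_{At}$.

We have $\int_MS_s\rho_0\,dq\le2\delta/w$ for all $s$. This follows from the basin condition for $s\le t_*$, and from (10) and symmetry for $s\ge t_*$. Consequently,
$$\int_MU_t\,dq\le2At\delta/w.\tag{14}$$

By (9), $2aJ(t)\le A^2/w+\|\nabla P_t\|^2$. Together with (7), this gives $(1+2a)J(n+1)\le J(n)+A^2/w$. Since $J(0)\le AK$, we get $J(n)\le C$ for some $n=O(t_*)$. Applying (7) on $[n,n+t_*]$, we find $t_1=O(t_*)$ with
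$$J(t_1)\le C,\qquad\|\nabla P_{t_1}\|\to0 .$$
Since $\Psi(r)\ge a(r-c)_+^2/2$, we also have $\|\rho_{t_1}\|\le C$. So sets of vanishing $q$-measure have vanishing probability under $Z_{t_1}$. By (12)–(14), both $\Pr[Z_{t_1}\notin C_Y]$ and $\mathcal E_T(\phi_{t_1})$ tend to zero.

By (11), $\int\rho_{t_1}dq_y\le\pi_y/w_y+o(1)$. Write $m_y(t)=\int P_t\,dq_y$. We claim that
$$m_y(t_1)\le P(\pi_y/w_y)+o(1).\tag{15}$$
By (9), $P_{t_1}$ has vanishing variance under $q_y$. If (15) failed along a subsequence, then $\rho_{t_1}$ would exceed $\pi_y/w_y$ by a fixed amount with $q_y$-probability tending to one. This contradicts the bound on its mean.

**Step 2: a sharp bound on the remaining motion.** Define
$$\kappa=\inf\{\|\nabla\psi\|:\psi\in H,\ \bar\psi_1-\bar\psi_0=1\}.$$
By (1), $\kappa>0$. Testing with a multiple of $\min(1,\operatorname{dist}(\cdot,C_0)/(3\Delta))$ shows that $\kappa\to0$.

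Define $\Upsilon$ on $[0,\infty)$ by $\Upsilon(P(r))^2=\Psi(r)$. Its square has derivative between $p/A$ and $p/a$ at $p$. Thus $\Upsilon$ is increasing and Lipschitz, and $\Upsilon(p)\ge p/\sqrt{2A}$. By (9) and the triangle inequality,
$$\sqrt{J(t)}\le\Big(\sum_yw_y\Upsilon(m_y(t))^2\Big)^{1/2}+C\|\nabla P_t\|.\tag{16}$$

Since $q(\Sigma)\le1/c$, some class $j$ has $q_j(\Sigma)\le1/c$. Let $i$ be the other class. As $P_t$ vanishes outside $\Sigma$, Cauchy–Schwarz gives $\operatorname{Var}_{q_j}(P_t)\ge\beta m_j(t)^2$. Hence
$$m_j(t)\le C\|\nabla P_t\|,\qquad m_i(t)\le(\kappa^{-1}+C)\|\nabla P_t\|.$$
Insert these bounds in (16), and use $\|\nabla P_t\|\le C\kappa\,\Upsilon(\|\nabla P_t\|/\kappa)$. For almost every $t$, we obtain
$$I(t)\le J(t)\le\tilde w\,\Upsilon(\|\nabla P_t\|/\kappa)^2,\qquad\tilde w=(\sqrt{w_i}+C\kappa)^2 .$$

Define $r(t)\ge c$ by $I(t)=\tilde w\Psi(r(t))$. The last inequality says that $\|\nabla P_t\|\ge\kappa P(r(t))$. While $I(t)>0$, it follows that
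$$\kappa\|\nabla P_t\|\le\frac{\|\nabla P_t\|^2}{P(r(t))}=-\tilde w\,r'(t).$$
Once $I$ vanishes, so does $\nabla P$. Therefore $\kappa\int_{t_1}^\infty\|\nabla P_t\|\,dt\le\tilde w(r(t_1)-c)$.

By (15) and (16), $J(t_1)\le w_1\Psi(\pi_1/w_1)+o(1)$. If $i=1$, this gives $r(t_1)\le\pi_1/w_1+o(1)$. If $i=0$, then both $m_0(t_1)$ and $m_1(t_1)$ tend to zero, so $r(t_1)\to c$. In either case,
$$\kappa\int_{t_1}^\infty\|\nabla P_t\|\,dt\le\omega_\beta+o(1).\tag{17}$$

**Step 3: counting changed predictions.** By density, choose a smooth Lipschitz $\psi$ with $\bar\psi_0=0$, $\bar\psi_1=1$ and $\|\nabla\psi\|=(1+o(1))\kappa$. By (2) and (17),
$$\mathbb E|\psi(Z_\infty)-\psi(Z_{t_1})|\le\|\nabla\psi\|\int_{t_1}^\infty\|\nabla P_t\|\,dt\le\omega_\beta+o(1).$$
By (9) and $\mathcal E_S\to0$, we have $\psi-h\to0$ in $q$-measure. Since $\|\rho_{t_1}\|$ and $\|\rho_\infty\|$ are bounded, $\psi-h$ also tends to zero in probability at $Z_{t_1}$ and at $Z_\infty$. Markov's inequality gives $\Pr[h(Z_\infty)\ne h(Z_{t_1})]\le\omega_\beta+o(1)$. Since $\mathcal E_T(\phi_{t_1})\to0$, the theorem follows. ∎

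### Proof of Proposition 6.2

Each class has capacity $cw_y=1/n$. Map half of target class $1$ onto $q_k$, and map all remaining examples onto their own source classes. This encoder is aligned and has error $1/n+o(1)$.

We next show that every run preserves quantiles. Let $F_t$ be the distribution function of $Z_t$, and put $p_t=\rho_tq$ and $j_t=q\,\partial_zP_t$. Since $q$ is bounded, $p$ and $j$ lie in $L^2(dt\,dz)$ on bounded time intervals. Denote spatial mollification by a superscript $\epsilon$. Then $\partial_zF^\epsilon=p^\epsilon$ and $\partial_tF^\epsilon=j^\epsilon$, so (2) gives
$$\mathbb E|F_t^\epsilon(Z_t)-F_0^\epsilon(Z_0)|\le\int_0^t\!\!\int|p\,j^\epsilon-j\,p^\epsilon|\,dz\,ds\longrightarrow0 .$$
Hence $F_t(Z_t)=F_0(Z_0)$ almost surely. By Theorem 4.1 this also holds at $t=\infty$.

If $h(Z_\infty)=y$, alignment implies $F_0(Z_0)=F_\infty(Z_\infty)\le2q(h\le y)=y/n+o(1)$. But target class $y\ge2$ occupies the quantiles between $y/n$ and $(y+1)/n$. These classes therefore contribute $o(1)$ to the accuracy, while class $1$ contributes at most $1/n+o(1)$. ∎
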